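\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title[Metric projections of polynomials]{The metric projections of polynomials onto the convex cone generated by the monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best approximation in $L^2([-1,1]^k)$ of a polynomial by power series with non-negative coefficients. For $k=1$ it is always a polynomial. Our main result is that this fails for $k=2$: there is a real polynomial, of degree at most $36$ in each variable, whose best approximation is an infinite lacunary series with exponents given by a Pell equation.

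We then prove lower bounds for the problem, raised by Qiu and Wang, of determining exactly which terms occur in a metric projection. For integer polynomials of degree at most $8$ in each variable and with coefficients bounded by $H$, the best approximation has degree $H^{O(1)}$ if $k=1$, but can have degree $\exp(cH^{1/4})$ or more if $k=2$. For integer polynomials of a suitable fixed degree, the question whether the best approximation is non-zero is NP-hard if $k=2$ and undecidable if $k=9$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The convex cone generated by the monomials}

Recall that the {\it metric projection} of a vector onto a closed convex cone in a real Hilbert space is the point of the cone nearest to that vector. A classical cone is the closure of the polynomials with non-negative coefficients, which arises in the spectral theory of positive operators, cf. \cite{NW,Toland}.

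Qiu and Wang \cite{QW} studied the cone of convergent series $\sum a_nv_n$ with $a_n\ge0$, where $\{v_n\}$ is a given sequence of vectors. Assume, as they do, that this cone is closed and that the sequence has no positive relations, that is, the sum of such a series determines its coefficients. Then the metric projection of a vector has the form $\sum_{n\in S}a_nv_n$, with all $a_n>0$, for a unique set $S$. Their method for computing it is to guess a {\it finite} set $S$, solve a linear system, and verify a sequence of inequalities. For the monomials in $L^2([-1,1])$, they found in this way the projections of power functions and of certain indicator functions. All of these have at most four terms. In \cite[\S1.3]{QW} they left open whether $S$ can be determined efficiently in general.

In this paper we examine how far such computations can go when both the generators and the given vector are polynomials. Let $\N=\{0,1,2,\dots\}$, write $t^n=t_1^{n_1}\cdots t_k^{n_k}$ for $n\in\N^k$, and set
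\[
\A_k:=\bigg\{\sum_{n\in\N^k}a_nt^n\,\Big|\,a_n\ge0,\text{ the series converges in }L^2([-1,1]^k)\bigg\}.
\]
The order of summation is irrelevant here, and both assumptions above are satisfied (Lemma \ref{lem-cone}). Let $Pf=\sum a_nt^n$ be the metric projection of $f\in L^2([-1,1]^k)$ onto $\A_k$. We call
\[
S(f):=\{n\in\N^k\mid a_n>0\}
\]
the {\it spectrum} of the projection.

\begin{problem*}
Let $f$ be a polynomial. Is $S(f)$ finite? If $f$ has integer coefficients, can $S(f)$ be determined efficiently?
\end{problem*}

\subsection{Finiteness of the spectrum}

We begin with one variable, where the spectrum is small. The {\it height} of an integer polynomial is the largest absolute value of its coefficients.

\begin{proposition}\label{prop-one}
Let $k=1$ and let $f$ be a real polynomial of degree at most $d$. Then $Pf$ is a polynomial with at most $d+1$ terms. If $f$ has integer coefficients and height at most $H$, where $H\ge2$, then $Pf$ has rational coefficients and degree at most $H^{C_d}$, with $C_d$ depending only on $d$.
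\end{proposition}

The first assertion comes from the classical counting of sign changes for Chebyshev systems, cf. \cite{KS}. Our main result shows that it has no analogue in two variables.

\begin{theorem}\label{thm-main}
Let $K\equiv1\pmod4$ be a sufficiently large prime. For $j\in\N$, define positive integers $Z_j,V_j,m_j,n_j$ by
\begin{equation}\label{def-pell}
\begin{gathered}
Z_j+V_j\sqrt{K^2+1}=\big(K+\sqrt{K^2+1}\,\big)^{4j+1},\\
2m_j+1=KV_j,\qquad 2n_j+1=KV_jZ_j.
\end{gathered}
\end{equation}
Then there exists a polynomial $f\in\R[x,y]$, of degree at most $36$ in each variable, whose metric projection onto $\A_2$ is the infinite series
\[
Pf=\sum_{j=0}^\infty\frac{b_j}{(2m_j+1)^{18}}\,x^{m_j}y^{n_j},\qquad\text{with }\ \frac12\le b_j\le\frac32\ \text{ for all }j.
\]
\end{theorem}

Thus no finite set $S$ passes the test of \cite{QW} for this polynomial.

\begin{remark*}
The function $Pf$ is not even smooth. The $m_j$ grow geometrically and $n_j$ is comparable to $m_j^2$, so $Pf$ is of class $C^8$ but not of class $C^9$ on the closed square.
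\end{remark*}

\begin{remark*}
The projection is characterized by equalities on the spectrum and inequalities off the spectrum. We can solve the equalities because the exponents lie near a parabola. Along a parabola, the inner products of monomials are governed by the function
\[
\frac1{(1+A)(1+A^2)}=1-A+A^4-A^5+A^8-A^9+\cdots,
\]
whose Taylor series has no term $A^{18}$. The corresponding function in one variable is $1/(1+A)$, which has no such gap. We can then enforce the inequalities because the exponents are {\it all} the pairs of non-negative even integers on a certain algebraic curve.
\end{remark*}

We do not know whether $S(f)$ can be infinite for a polynomial with rational coefficients. The bound on the number of terms does fail for such polynomials.

\begin{corollary}\label{cor-terms}
For every $J$ there exists $g\in\Z[x,y]$, of degree at most $36$ in each variable, such that $S(g)$ has at least $J$ elements.
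\end{corollary}

\subsection{Lower bounds for determining the spectrum}

We turn to the question of Qiu and Wang. In each part of the next theorem, the generating sequence is fixed and the given vector is an integer polynomial of bounded degree.

\begin{theorem}\label{thm-lower}
The following statements hold.
\begin{itemize}
\item[(i)] There is $c>0$ with the following property. For every sufficiently large $H$ there exists $f\in\Z[x,y]$, of degree at most $8$ in each variable and of height at most $H$, such that $Pf$ is a non-zero polynomial all of whose terms have degree at least $\exp(cH^{1/4})$.
\item[(ii)] Given $f\in\Z[x,y]$ of degree at most $8$ in each variable, with coefficients written in binary, it is NP-hard to decide whether $S(f)\ne\emptyset$.
\item[(iii)] For every recursively enumerable set $\mathcal E\subset\N$ there exists $F\in\Z[a,t_1,\dots,t_9]$ such that, for all $a\in\N$, the projection of $F_a:=F(a,\cdot)$ onto $\A_9$ is a polynomial and
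\[
PF_a\neq0\iff a\in\mathcal E.
\]
If $\mathcal E$ is not recursive, then no algorithm decides whether $S(F_a)=\emptyset$, and no computable function of $a$ bounds the degree of $PF_a$.
\end{itemize}
\end{theorem}

In (i), the polynomial $f$ is described by $O(\log H)$ binary digits, while a single element of $S(f)$ needs a constant multiple of $H^{1/4}$ digits. Hence every algorithm that writes out the spectrum takes exponential time, with no complexity assumption. By Proposition~\ref{prop-one}, such long exponents first appear in two variables. Parts (ii) and (iii) show that even verifying a guess is hard, already for the guess $S=\emptyset$. These statements concern the exact spectrum, and not the numerical approximation of $Pf$.

\begin{remark*}
Theorem \ref{thm-lower} is proved by encoding an arbitrary Diophantine equation in a metric projection (Lemma \ref{lem-encode}). The arithmetic ingredients are known. They are the existence of Pell equations with exponentially long least solutions (cf. Lagarias \cite{Lagarias}), the theorem of Manders and Adleman \cite{MA}, and the nine unknowns theorem of Matiyasevich \cite{Jones}. The reduction of Hilbert's tenth problem to a positivity question is a familiar device, see e.g. \cite{HN}. Undecidability results for other problems on moments are given in \cite{DGKN,TM}.
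\end{remark*}

Combining the two theorems, we see that finiteness of the spectrum is itself undecidable along a fixed one-parameter family.

\begin{corollary}\label{cor-eleven}
For every recursively enumerable set $\mathcal E\subset\N$ there exists a real polynomial $\Psi(a,t_1,\dots,t_{11})$ such that, for $a\in\N$, the projection of $\Psi(a,\cdot)$ onto $\A_{11}$ is a polynomial if and only if $a\notin\mathcal E$.
\end{corollary}

\section{The metric projection and rational functions}

We first check that the monomials satisfy the assumptions of \cite{QW}. For $k=1$, the closedness is a special case of \cite[Corollary 1.2]{QW}.

\begin{lemma}\label{lem-cone}
Every series in $\A_k$ converges unconditionally, and its sum determines its coefficients. The cone $\A_k$ is closed, and each coefficient is a continuous function on it.
\end{lemma}

\begin{proof}
Given $a_n\ge0$, put $p_I=\sum_{n\in I}a_nt^n$ for finite $I\subset\N^k$. Since $\langle t^m,t^n\rangle\ge0$ for all $m,n$, we have
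\[
\|p_{I'}-p_I\|^2\le\|p_{I'}\|^2-\|p_I\|^2\qquad\text{for }I\subset I'.
\]
So the series converges in some order if and only if $\sup_I\|p_I\|<\infty$. In this case it converges unconditionally, and its sum $p$ satisfies $\|p_I\|\le\|p\|$. In particular $a_n\le\|p\|/\|t^n\|$, and this bound grows polynomially in $n$. Hence the series converges locally uniformly on $(-1,1)^k$, and the $a_n$ are the Taylor coefficients of $p$.

Now let $p^{(i)}\in\A_k$ converge to $g$ in $L^2$. Every subsequence has a further subsequence along which all the coefficients converge. The limiting series has finite partial sums of norm at most $\sup_i\|p^{(i)}\|$, so it defines some $p\in\A_k$. By dominated convergence, $p^{(i)}\to p$ pointwise on $(-1,1)^k$ along this subsequence. Thus $g=p\in\A_k$. Since $g$ determines its coefficients, the coefficients of the whole sequence converge to those of $g$.
\end{proof}

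We may therefore use the criterion of \cite[Proposition 1.3]{QW}, which is a form of the classical variational inequality \cite{Zar}. An element $p=\sum a_nt^n$ of $\A_k$ equals $Pf$ if and only if
\begin{equation}\label{criterion}
\langle p,t^n\rangle\ge\langle f,t^n\rangle\quad\text{for all }n\in\N^k,\quad\text{with equality whenever }a_n>0.
\end{equation}
In particular,
\begin{equation}\label{coef-bound}
0<a_n\|t^n\|^2\le\langle f,t^n\rangle\qquad\text{for all }n\in S(f).
\end{equation}

Call a function {\it even} if it is even in each variable. By \eqref{coef-bound}, the projection of an even function is even. Set
\[
\Lambda=\{1,5,9,13,\dots\},\qquad U=\{1/X\mid X\in\Lambda\}.
\]
The even monomials are $e_X=\prod_i t_i^{(X_i-1)/2}$ with $X\in\Lambda^k$, and $\langle e_X,e_{X'}\rangle=\prod_i4/(X_i+X_i')$. For an even function $g$, define $\widehat g:U^k\to\R$ by
\[
\widehat g\Big(\frac1{X_1},\dots,\frac1{X_k}\Big):=\frac{X_1\cdots X_k}{4^k}\,\langle g,e_X\rangle.
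\]
Then
\begin{equation}\label{kernel}
\widehat{e_X}(u)=\prod_{i=1}^k\frac1{1+X_iu_i}.
\end{equation}
If $f$ and $p\in\A_k$ are even, then \eqref{criterion} says that $\widehat p\ge\widehat f$ on $U^k$, with equality at $(1/X_1,\dots,1/X_k)$ whenever $e_X$ occurs in $p$.

For $d\in\N$, put $\Delta_d(u)=\prod_{r=0}^d(1+(4r+1)u)$. Let $\mathcal R_d$ be the space of rational functions
\[
\frac{Q(u_1,\dots,u_k)}{\Delta_d(u_1)\cdots\Delta_d(u_k)},
\]
where $Q$ is a real polynomial of degree at most $d$ in each variable.

\begin{lemma}\label{lem-rational}
The map $f\mapsto\widehat f$ is a linear bijection from the even polynomials of degree at most $2d$ in each variable onto $\mathcal R_d$. The coefficients of $f$ are obtained from those of the numerator $Q$ by a rational matrix depending only on $k$ and $d$.
\end{lemma}

\begin{proof}
The $d+1$ polynomials $\Delta_d(u)/(1+(4r+1)u)$, $0\le r\le d$, have integer coefficients and are linearly independent. So they form a basis of the polynomials of degree at most $d$. It remains to take tensor products and use \eqref{kernel}.
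\end{proof}

\section{A polynomial whose projection is an infinite series}

In this section we prove Theorem \ref{thm-main} and Corollary \ref{cor-terms}. Here $k=2$, and $K\equiv1\pmod4$ is a prime. The letter $C$ denotes absolute constants, in particular independent of $K$. With the notation \eqref{def-pell}, set
\[
X_j=KV_j,\qquad Y_j=KV_jZ_j,\qquad u_j=1/X_j,\qquad v_j=1/Y_j.
\]
We measure the size of a point $(u,v)\in[0,\infty)^2$ by
\[
\rho(u,v):=\max(u,\sqrt v\,).
\]

\subsection{Lattice points on a quartic curve}

Let
\[
E(u,v):=u^4-v^2(1+K^{-2}-u^2).
\]

\begin{lemma}\label{lem-curve}
The zeros of $E$ in $U^2$ are exactly the points $(u_j,v_j)$, $j\in\N$. At all other points of $U^2$ we have $|E|\ge\rho^8/(4K^4)$.
\end{lemma}

\begin{proof}
For positive integers $X,Y$, we have
\begin{equation}\label{E-integer}
K^2X^4Y^2\,E(1/X,1/Y)=K^2Y^2-X^2\big((K^2+1)X^2-K^2\big).
\end{equation}
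If this vanishes, then the prime $K$ divides $X$. Writing $X=KV$, we obtain $Y^2=X^2((K^2+1)V^2-1)$. Hence the zeros are the pairs $X=KV$, $Y=KVZ$, where $Z,V$ are positive integers with
\[
Z^2-(K^2+1)V^2=-1.
\]
The least solution of this equation is $(Z,V)=(K,1)$. So its positive solutions are those for which $Z+V\sqrt{K^2+1}$ is an odd power of $K+\sqrt{K^2+1}$. One passes from a solution to the next by
\begin{equation}\label{recursion}
(Z,V)\mapsto\big((2K^2+1)Z+2K(K^2+1)V,\ 2KZ+(2K^2+1)V\big).
\end{equation}
Modulo $4$, this map is $(Z,V)\mapsto(3Z,2Z+3V)$, which exchanges $(1,1)$ and $(3,1)$. We have $X,Y\in\Lambda$ exactly when $Z\equiv V\equiv1\pmod4$, that is, for the exponents $4j+1$. This proves the first assertion.

Let $(u,v)$ be any other point of $U^2$. Note that $\rho\le1$ and $K^{-2}\le1+K^{-2}-u^2\le2$. If $v\le u^2/2$, then $E\ge u^4/2=\rho^4/2$. If $v\ge2Ku^2$, then
\[
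-E\ge K^{-2}v^2-u^4\ge\frac{v^2}{2K^2}=\frac{\rho^4}{2K^2}.
\]
In the remaining case, one of $u^4,v^2$ equals $\rho^4$ and the other is at least $\rho^4/(4K^2)$. Since \eqref{E-integer} is a non-zero integer, $|E|\ge K^{-2}u^4v^2\ge\rho^8/(4K^4)$.
\end{proof}

By \eqref{recursion}, we have
\begin{equation}\label{growth}
X_0=K,\qquad X_{j+1}\ge KX_j,\qquad\sum_{j=0}^\infty\frac1{X_j}\le\frac2K.
\end{equation}
The equality $E(u_j,v_j)=0$ gives
\begin{equation}\label{eta}
\eta_j:=\frac{Y_j}{X_j^2}=\sqrt{1+K^{-2}-X_j^{-2}}\in[1,2].
\end{equation}
In particular $\rho(u_j,v_j)=1/X_j$.

\subsection{A Taylor expansion}

For $A,B\ge0$, let
\[
W(A,B):=\frac1{(1+A)(1+B)}-\sum_{r+2s<18}(-A)^r(-B)^s,
\]
where $r,s$ range over $\N$.

\begin{lemma}\label{lem-W}
We have $|W(A,B)|\le C\rho(A,B)^{17}$ for all $A,B\ge0$. Moreover, for $A,\theta>0$,
\begin{equation}\label{W-parabola}
\frac{W(A,\theta A^2)}{A^{18}}=\frac{\theta^{10}A^2}{(1+A)(1+\theta A^2)}+\frac{1-\theta^{10}}{(1+A)(1+\theta)}.
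\end{equation}
\end{lemma}

\begin{proof}
For $0\le s\le9$, we have $(1+A)\sum_{r<18-2s}(-A)^r=1-A^{18-2s}$. Therefore
\begin{equation}\label{W-formula}
(1+A)W(A,B)=\frac{B^{10}}{1+B}+\sum_{s=0}^9(-B)^sA^{18-2s}.
\end{equation}
Substituting $B=\theta A^2$ gives \eqref{W-parabola}. The estimate follows from \eqref{W-formula} when $\rho(A,B)\le1$, and from the definition of $W$ when $\rho(A,B)\ge1$.
\end{proof}

For $r+2s\le18$, fix $G_{r,s}\in\mathcal R_{18}$, independent of $K$, such that
\begin{equation}\label{jets}
|G_{r,s}(u,v)-u^rv^s|\le C\rho(u,v)^{19}\qquad\text{on }[0,1]^2.
\end{equation}
To obtain it, expand $u^rv^s\Delta_{18}(u)\Delta_{18}(v)$, delete the terms of total degree greater than $18$, and divide by $\Delta_{18}(u)\Delta_{18}(v)$. Then \eqref{jets} holds because $u,v\le\rho\le1$ on $[0,1]^2$.

For a real sequence $b\in\ell^\infty(\N)$, consider the uniformly convergent series
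\[
p_b:=\sum_{j=0}^\infty b_jX_j^{-18}\,e_{(X_j,Y_j)}=\sum_{j=0}^\infty\frac{b_j}{(2m_j+1)^{18}}\,x^{m_j}y^{n_j}.
\]
For $r+2s<18$, put
\[
\ell_{r,s}(b):=(-1)^{r+s}\sum_{j=0}^\infty b_jX_j^{r-18}Y_j^s.
\]
By \eqref{growth} and \eqref{eta}, this series converges absolutely and
\begin{equation}\label{ell-bound}
|\ell_{r,s}(b)|\le C\|b\|_\infty/K.
\end{equation}
Define
\[
G_b:=\sum_{r+2s<18}\ell_{r,s}(b)\,G_{r,s}\in\mathcal R_{18}.
\]
By \eqref{kernel} and the definition of $W$, we have on $U^2$
\begin{equation}\label{expansion}
(\widehat{p_b}-G_b)(u,v)=\sum_{j=0}^\infty\frac{b_j}{X_j^{18}}W(X_ju,Y_jv)+\sum_{r+2s<18}\ell_{r,s}(b)\big(u^rv^s-G_{r,s}(u,v)\big).
\end{equation}
Since $\rho(X_ju,Y_jv)\le2X_j\rho(u,v)$, Lemma \ref{lem-W}, together with \eqref{growth}, \eqref{jets} and \eqref{ell-bound}, yields
\begin{equation}\label{flat}
|\widehat{p_b}-G_b|\le C\|b\|_\infty\,\rho^{17}\qquad\text{on }U^2.
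\end{equation}

\subsection{The equations on the spectrum}

At the points $(u_i,v_i)$, the estimate \eqref{flat} can be improved by a full power of $\rho$. Define a linear map $L$ by
\[
(Lb)_i:=X_i^{18}\,(\widehat{p_b}-G_b)(u_i,v_i),\qquad i\in\N.
\]

\begin{lemma}\label{lem-L}
The operator $L$ is bounded on $\ell^\infty(\N)$, and $\|L-\frac14I\|\le C/K$.
\end{lemma}

\begin{proof}
Evaluate \eqref{expansion} at $(u_i,v_i)$ and multiply by $X_i^{18}$. Since $\rho(u_i,v_i)=1/X_i$, the second sum contributes at most $C\|b\|_\infty/K$ in absolute value, by \eqref{jets} and \eqref{ell-bound}.

In the first sum, put $A=X_j/X_i$ and $\theta=\eta_j/\eta_i\in[\frac12,2]$, so that $Y_j/Y_i=\theta A^2$. By \eqref{W-parabola}, this sum contributes $\sum_j(M_{ij}+M'_{ij})b_j$, where
\[
M_{ij}=\frac{\theta^{10}A^2}{(1+A)(1+\theta A^2)},\qquad M'_{ij}=\frac{1-\theta^{10}}{(1+A)(1+\theta)}.
\]
We have $M_{ii}=\frac14$ and $0\le M_{ij}\le C\min(A,1/A)\le CK^{-|i-j|}$. Hence
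\[
\sum_{j\ne i}M_{ij}\le C/K.
\]
Next, \eqref{eta} gives
\[
|1-\theta|\le|\eta_i^2-\eta_j^2|\le\max(X_i^{-2},X_j^{-2}).
\]
So $|M'_{ij}|\le CX_j^{-2}$ if $j\le i$, and $|M'_{ij}|\le CX_i^{-2}A^{-1}=C/(X_iX_j)$ if $j>i$. In both cases $|M'_{ij}|\le C/X_j$. By \eqref{growth}, $\sum_j|M'_{ij}|\le C/K$. All these bounds are uniform in $i$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\gamma_i=X_i^{18}G_{18,0}(u_i,v_i)$. By \eqref{jets}, $|\gamma_i-1|\le C/K$ for all $i$. If $K$ is large, then by Lemma \ref{lem-L} the operator $4L$ is invertible and $\|(4L)^{-1}-I\|\le C/K$. Hence, for $K$ large enough, the sequence $b:=(4L)^{-1}\gamma$ satisfies
\[
\tfrac12\le b_j\le\tfrac32\qquad\text{for all }j\in\N.
\]
In particular $p_b\in\A_2$.

The equation $4Lb=\gamma$ says that the function
\[
R:=\widehat{p_b}-G_b-\tfrac14G_{18,0}
\]
vanishes at every point $(u_i,v_i)$. By \eqref{flat} and \eqref{jets}, $|R|\le C\rho^{17}\le C\rho^{16}$ on $U^2$. On the other hand, the function
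\[
\Omega(u,v):=\frac{E(u,v)^2}{\Delta_{18}(u)\Delta_{18}(v)}
\]
belongs to $\mathcal R_{18}$. By Lemma \ref{lem-curve}, it vanishes at every $(u_i,v_i)$, and at all other points of $U^2$ it satisfies
\[
\Omega\ge\frac{\rho^{16}}{16K^8\Delta_{18}(1)^2}.
\]
We can therefore choose $\kappa>0$ so large that $R+\kappa\Omega\ge0$ on $U^2$.

By Lemma \ref{lem-rational}, there is an even polynomial $f$, of degree at most $36$ in each variable, with
\[
\widehat f=G_b+\tfrac14G_{18,0}-\kappa\Omega.
\]
Then $\widehat{p_b}-\widehat f=R+\kappa\Omega$ is non-negative on $U^2$. It vanishes at the points $(u_i,v_i)$, which correspond to the monomials occurring in $p_b$. By \eqref{criterion}, $Pf=p_b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-terms}]
Take $f$ from Theorem \ref{thm-main}. The metric projection is continuous, and so are the coefficients on $\A_2$ by Lemma \ref{lem-cone}. Hence $S(g)$ contains $(m_j,n_j)$ for all $j<J$ whenever $g$ is close enough to $f$. Choose such a $g$ with rational coefficients and of degree at most $36$ in each variable. Multiplying $g$ by a positive integer clears the denominators and does not change $S(g)$.
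\end{proof}

\section{Diophantine equations and metric projections}

In this section we prove Theorem \ref{thm-lower} and Corollary \ref{cor-eleven}.

\begin{lemma}\label{lem-encode}
Fix $k,\delta\ge1$. To each $D\in\Z[n_1,\dots,n_k]$ of degree at most $\delta$ in each variable, one can associate an even integer polynomial $f_D$ of degree at most $4\delta$ in each variable, with the following properties.
\begin{itemize}
\item[(a)] The coefficients of $f_D$ are obtained from those of $1-2D^2$ by an integer matrix depending only on $k$ and $\delta$.
\item[(b)] $S(f_D)$ is a finite subset of $\{2n\mid n\in\N^k,\ D(n)=0\}$.
\item[(c)] $S(f_D)\ne\emptyset$ if and only if $D$ has a zero in $\N^k$.
\end{itemize}
\end{lemma}

\begin{proof}
The monomial $t^{2n}$ corresponds to the point $u\in U^k$ with $u_i=1/(4n_i+1)$. Under this substitution, $(1-2D(n)^2)\prod_iu_i^{2\delta}$ is a polynomial in $u$ of degree at most $2\delta$ in each variable. Its coefficients are fixed rational linear combinations of those of $1-2D^2$. By Lemma \ref{lem-rational}, we may define $f_D$ by
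\[
\widehat{f_D}(u)=\mu\,\big(1-2D(n)^2\big)\prod_{i=1}^k\frac{u_i^{2\delta}}{\Delta_{2\delta}(u_i)},
\]
where the positive integer $\mu=\mu(k,\delta)$ is chosen so that (a) holds.

Since $D(n)$ is an integer, $\langle f_D,t^{2n}\rangle>0$ if and only if $D(n)=0$. The inclusion in (b) now follows from \eqref{coef-bound}, and (c) follows from \eqref{criterion} with $p=0$.

It remains to prove finiteness. Suppose that $p=Pf_D$ contains a term $a\,e_X$ with $a>0$. By \eqref{kernel}, $\widehat p\ge\varepsilon:=a\prod_i(1+X_i)^{-1}$ on $U^k$. At each point $u$ corresponding to an element of $S(f_D)$, we have
\[
\varepsilon\le\widehat p(u)=\widehat{f_D}(u)\le\mu\,u_1\cdots u_k.
\]
Only finitely many points of $U^k$ satisfy this inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
(i) For $r\ge1$, apply Lemma \ref{lem-encode} with $k=\delta=2$ to
\[
D(n_1,n_2)=n_1^2-2\cdot4^r(n_2+1)^2-1.
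\]
The height of $f_D$ is at most $C\,16^r$, with $C$ absolute. Write $(3+2\sqrt2)^l=x_l+y_l\sqrt2$. The zeros of $D$ in $\N^2$ are given by $n_1=x_l$ and $2^r(n_2+1)=y_l$, for those $l\ge1$ such that $2^r$ divides $y_l$.

Now $x_l$ is odd, $y_{2l}=2x_ly_l$, and $y_l\equiv2\pmod4$ for odd $l$. So $2^r$ divides $y_l$ if and only if $2^{r-1}$ divides $l$. Hence $D$ has zeros in $\N^2$, and each of them satisfies $n_1=x_l\ge3^l\ge3^{2^{r-1}}$. By (b) and (c), $Pf_D$ is a non-zero polynomial whose terms all have degree at least $3^{2^{r-1}}$. It remains to take the largest $r$ with $C\,16^r\le H$.

(ii) The theorem of Manders and Adleman \cite{MA} (see also \cite[Problem AN8]{GJ}) states that the following problem is NP-complete: given positive integers $\alpha,\beta,\gamma$ in binary, decide whether $\alpha x^2+\beta y=\gamma$ has a solution in positive integers. Apply Lemma \ref{lem-encode} with $k=\delta=2$ to
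\[
D=\alpha(n_1+1)^2+\beta(n_2+1)-\gamma.
\]
By (a), $f_D$ is computed from $\alpha,\beta,\gamma$ in polynomial time. By (c), the equation is solvable if and only if $S(f_D)\neq\emptyset$.

(iii) The nine unknowns theorem (\cite{Jones}; see also \cite[Theorem 1.1]{Sun}) provides $D\in\Z[a,n_1,\dots,n_9]$ such that $a\in\N$ belongs to $\mathcal E$ if and only if $D(a,\cdot)$ has a zero in $\N^9$. Fix $\delta\ge\max(1,\deg D)$ and put $F_a=f_{D(a,\cdot)}$. By (a), the coefficients of $F_a$ are integer polynomials in $a$. By (b) and (c), $PF_a$ is a polynomial, and it is non-zero exactly when $a\in\mathcal E$.

Finally, suppose that a computable function of $a$ bounds the degree of $PF_a$. By (b), it then bounds some zero of $D(a,\cdot)$ whenever one exists. A finite search decides whether $a\in\mathcal E$, so $\mathcal E$ is recursive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-eleven}]
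Let $f$ be the even polynomial constructed in the proof of Theorem \ref{thm-main}, and let $g=f+\lambda x^{m_0}y^{n_0}$ with $\lambda>0$. By \eqref{criterion}, $Pg=Pf+\lambda x^{m_0}y^{n_0}$, so $S(g)=S(f)$ is infinite. On $U^2$, the function $\widehat f$ is bounded, and the transform \eqref{kernel} of $x^{m_0}y^{n_0}$ is bounded below by a positive constant. So we may fix $\lambda$ such that $\langle g,z^m\rangle\ge0$ for all $m\in\N^2$, where $z=(x,y)$.

Take $F_a$ from Theorem \ref{thm-lower}(iii). For $m\in\N^2$ and $n\in\N^9$, we have
\[
\langle Pg,z^m\rangle\langle PF_a,t^n\rangle\ge\langle g,z^m\rangle\langle PF_a,t^n\rangle\ge\langle g,z^m\rangle\langle F_a,t^n\rangle,
\]
with equalities when $(m,n)\in S(g)\times S(F_a)$. By \eqref{criterion}, the projection of $\Psi(a,z,t):=g(z)F_a(t)$ is $(Pg)(z)\,(PF_a)(t)$. This is zero if $a\notin\mathcal E$, and has infinitely many terms if $a\in\mathcal E$.
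\end{proof}

\section{Polynomials in one variable}

We use the following classical fact, cf. \cite{KS}.

\begin{lemma}\label{lem-sign}
Let $h\in L^2([0,1])$ be non-zero. Suppose that $N$ points cut $(0,1)$ into intervals on which $h$ is alternately non-negative and non-positive. Then $h$ is orthogonal to at most $N$ monomials.
\end{lemma}

\begin{proof}
Given $N+1$ monomials, some non-zero linear combination $q$ of them vanishes at the $N$ points. By Descartes' rule of signs, these zeros are simple and $q$ has no other positive zero. So $qh$ has constant sign and is not almost everywhere zero. Hence $\int_0^1qh\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-one}]
Let $p=Pf=\sum a_nt^n$, and write
\[
f(t)=f_0(t^2)+tf_1(t^2),\qquad p(t)=p_0(t^2)+tp_1(t^2).
\]
For $\epsilon\in\{0,1\}$, let $d_\epsilon$ be the number of integers in $[0,d]$ of parity $\epsilon$, so that $f_\epsilon$ has degree less than $d_\epsilon$. We claim that $p_\epsilon$ has at most $d_\epsilon$ terms. This is clear if $p_\epsilon$ is a polynomial of degree less than $d_\epsilon$. Otherwise, the derivative of order $d_\epsilon$ of $f_\epsilon-p_\epsilon$ is strictly negative on $(0,1)$. By Rolle's theorem, the function $t^\epsilon(f_\epsilon-p_\epsilon)(t^2)$ then has at most $d_\epsilon$ zeros in $(0,1)$. By \eqref{criterion}, it is orthogonal in $L^2([0,1])$ to $t^n$ for every $n\in S(f)$ of parity $\epsilon$. The claim follows from Lemma \ref{lem-sign}. Thus $S(f)=\{s_1<\dots<s_m\}$ with $m\le d_0+d_1=d+1$.

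Now let $f$ have integer coefficients and height at most $H$. The equalities in \eqref{criterion} form a non-singular rational linear system, so $p$ has rational coefficients. Put $s_0=0$, fix $0\le l<m$, and let $N=H(s_l+1)\ge2$. By induction on $l$, it suffices to prove
\begin{equation}\label{step}
s_{l+1}+1\le N^C.
\end{equation}
Here and below, $C$ denotes constants depending only on $d$.

Let $\Pi$ be the orthogonal projection onto the span of $t^{s_1},\dots,t^{s_l}$ (so $\Pi=0$ if $l=0$), and let $g=f-\Pi f$. By \eqref{criterion}, $\Pi f=\Pi p$ and $\langle f,p\rangle=\|p\|^2$. Since $p\ne\Pi p$, we obtain
\[
\langle g,p\rangle=\|p\|^2-\|\Pi p\|^2>0.
\]
So $\langle g,t^n\rangle>0$ for some $n\in\N$.

The polynomial $g=\sum_r g_rt^r$ has at most $2d+2$ terms and degree at most $\max(d,s_l)$. By Cramer's rule, its coefficients are fractions with numerators and denominators at most $N^C$ in absolute value. Hence, for $n$ of a fixed parity,
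\[
\langle g,t^n\rangle=\sum_{r}\frac{2g_r}{n+r+1}=\frac{q(n)}{\nu\prod_r(n+r+1)},
\]
where $r$ runs over the exponents of that parity occurring in $g$. Here $\nu\le N^C$ is a positive integer and $q$ is an integer polynomial of height at most $N^C$. By Cauchy's bound for the roots, the sign of $q$ is constant beyond $N^C+1$. Consequently there exists $n\le N^C$ with $\langle g,t^n\rangle>0$. For this $n$ we have $q(n)\ge1$, and so
\[
N^{-C}\le\langle g,t^n\rangle\le\langle p-\Pi p,t^n\rangle\le\sqrt2\,\|p-\Pi p\|\le\sqrt2\sum_{j>l}a_{s_j}\|t^{s_j}\|.
\]
On the other hand, $|f|\le(d+1)H$ on $[-1,1]$ and $\|t^s\|^2\ge1/(s+1)$. Thus \eqref{coef-bound} gives
\[
a_s\|t^s\|\le\frac{2(d+1)H}{\sqrt{s+1}}\qquad\text{for }s\in S(f).
\]
The last two displays imply \eqref{step}.
\end{proof}

\begin{remark*}
In the remark after \cite[Proposition 1.11]{QW}, the possibility is raised that the spectrum for $\psi_a=\mathbf 1_{[a,1]}$ runs through longer and longer intervals $\{0,1,\dots,N\}$ as $a$ increases in $(0,1)$. Lemma \ref{lem-sign} rules this out. On $(0,1)$, the even and odd parts of $\psi_a$ both equal $\frac12\mathbf 1_{[a,1]}$, while those of $P\psi_a$ are continuous, non-negative and non-decreasing. So each part of $\psi_a-P\psi_a$ is non-zero and changes sign at most twice on $(0,1)$. Hence $P\psi_a$ has at most four terms for every $a\in(0,1)$.
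\end{remark*}

\end{document}
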